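\documentclass{article}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amsfonts,bm}
\usepackage{algorithm,algcompatible}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\x}{\bm{x}}
\newcommand{\s}{\bm{s}}
\newcommand{\dd}{\bm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Non-Convex Frank-Wolfe Rate in Four Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lacoste-Julien (2016) showed that on a non-convex objective, the Frank-Wolfe algorithm with adaptive step sizes reaches a gap of at most $\max\{2h_0,C\}/\sqrt{t+1}$ within $t$ iterations, where $h_0$ is the initial suboptimality and $C$ bounds the curvature. We prove this theorem, with the same hypotheses and the same constant, by one chain of four inequalities. The proof does not split into cases, minimize a quadratic, or solve an inequality for the gap.
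\end{abstract}

\section{Introduction}

This note concerns the problem
\begin{equation}\label{eq:problem}
\min_{\x\in\M} f(\x),
\end{equation}
in which $\M\subset\R^d$ is nonempty, compact and convex, and $f:\R^d\to\R$ is continuously differentiable on~$\M$. No convexity is asked of~$f$. The algorithm of \citet{frank1956}, FW for short, minimizes the linearization of $f$ over $\M$ and then moves toward the minimizer found.

Algorithm~\ref{alg:FW} states the method with its two adaptive step size rules. Each update is a convex combination of points of~$\M$, so every iterate is feasible. Progress is measured by the \emph{FW gap}
\begin{equation}\label{eq:gap}
g_k:=\max_{\s\in\M}\ip{\nabla f(\x^{(k)})}{\x^{(k)}-\s}\;\ge\;0,
\end{equation}
which vanishes exactly when $\x^{(k)}$ is stationary for~\eqref{eq:problem}. We leave out the usual stopping test $g_k\le\epsilon$, since it only truncates the sequence of iterates.

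Option~II uses the \emph{short step} $\eta_k=\min\{g_k/C,1\}$, where $C$ is a bound on the curvature of~$f$. We read this formula as
\begin{equation}\label{eq:short}
\eta_k:=\text{the largest $\eta\in[0,1]$ such that $C\eta\le g_k$},
\end{equation}
which also makes sense for $C=0$. The number $\eta_k$ is defined whichever option is run.

\begin{algorithm}[ht]
\caption{FW with line-search or short steps}\label{alg:FW}
\begin{algorithmic}[1]
\STATE Choose $\x^{(0)}\in\M$
\FOR{$k=0,1,2,\ldots$}
\STATE Choose any $\s^{(k)}\in\argmin_{\s\in\M}\ip{\nabla f(\x^{(k)})}{\s}$
\STATE $\dd_k:=\s^{(k)}-\x^{(k)}$, so that $g_k=-\ip{\nabla f(\x^{(k)})}{\dd_k}$
\STATE Option I: choose any $\gamma_k\in\argmin_{\gamma\in[0,1]}f(\x^{(k)}+\gamma\dd_k)$
\STATE Option II: $\gamma_k:=\eta_k$
\STATE $\x^{(k+1)}:=\x^{(k)}+\gamma_k\dd_k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\citet{lacoste2016} proved an affine invariant $O(1/\sqrt t)$ bound on the smallest of $g_0,\ldots,g_t$. His proof treats $g_k\le C$ and $g_k>C$ separately, derives two rates, and merges them into one with constant $\max\{2h_0,C\}$. We show that this constant can be reached directly, by using its two terms to bound the two factors of a product.

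\section{Result}

Smoothness enters through the \emph{curvature constant} \citep{jaggi2013},
\begin{equation}\label{eq:Cf}
C_f:=\sup_{\x,\s\in\M,\ \gamma\in(0,1]}\ \frac{2}{\gamma^2}\Big(f\big(\x+\gamma(\s-\x)\big)-f(\x)-\gamma\ip{\nabla f(\x)}{\s-\x}\Big).
\end{equation}
It is nonnegative, as the choice $\s=\x$ shows. It is at most $LD^2$ when $\nabla f$ is $L$-Lipschitz and $\M$ has diameter~$D$, but the proof uses only the definition.

\begin{theorem}[{\citealp[Theorem~1]{lacoste2016}}]\label{thm:main}
Let $f$ and $\M$ be as in~\eqref{eq:problem}, let $C_f\le C<\infty$, and put $h_0:=f(\x^{(0)})-\min_{\x\in\M}f(\x)$. With either option, and for every $t\ge0$, Algorithm~\ref{alg:FW} satisfies
\begin{equation}\label{eq:rate}
\tilde g_t:=\min_{0\le k\le t}g_k\;\le\;\frac{\max\{2h_0,C\}}{\sqrt{t+1}}.
\end{equation}
In particular, $\tilde g_t<\epsilon$ as soon as $t+1>\max\{2h_0,C\}^2/\epsilon^2$. The iterates of option~I do not depend on~$C$, so there one may take $C=C_f$.
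\end{theorem}

The idea is that an iteration lowers $f$ by at least the short step times half the gap. If the gap exceeds the bound~\eqref{eq:rate}, the term $C$ makes the first factor large and the term $2h_0$ makes the second factor large.

\begin{proof}
Let $n:=t+1$, and suppose that $g_k>\max\{2h_0,C\}/\sqrt n$ for all $k=0,\ldots,t$. Then $\eta=1/\sqrt n$ is admissible in~\eqref{eq:short}, so $\eta_k\ge1/\sqrt n$, and
\begin{align}
f(\x^{(k)})-f(\x^{(k+1)})
&\ge f(\x^{(k)})-f(\x^{(k)}+\eta_k\dd_k) &&\text{by the choice of $\gamma_k$,}\label{eq:a}\\
&\ge \eta_k\,(g_k-C\eta_k/2) &&\text{by~\eqref{eq:Cf} at $(\x^{(k)},\s^{(k)},\eta_k)$,}\label{eq:b}\\
&\ge \eta_k\cdot g_k/2 &&\text{since $C\eta_k\le g_k$,}\label{eq:c}\\
&> \frac1{\sqrt n}\cdot\frac{h_0}{\sqrt n}=\frac{h_0}{n} &&\text{since $g_k>2h_0/\sqrt n$.}\label{eq:d}
\end{align}
These $n$ iterations lower $f$ by more than $h_0$ in total, which is impossible because $\x^{(n)}\in\M$.
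\end{proof}

The two remarks below are not needed for the theorem. They show that the same chain gives the other forms in which the rate is quoted.

\paragraph{The two-regime bound.}
Within his proof, \citet[Equation~(15)]{lacoste2016} obtains the finer estimates
\[
\tilde g_t\le\frac{h_0}{n}+\frac C2\quad\text{if } Cn\le2h_0,
\qquad\qquad
\tilde g_t\le\sqrt{\frac{2h_0C}{n}}\quad\text{if } Cn>2h_0.
\]
Lines \eqref{eq:a}--\eqref{eq:c} hold at every iteration, so it suffices to check that a larger gap again forces a decrease of more than $h_0/n$. In the first regime, $g_k>h_0/n+C/2\ge C$ gives $\eta_k=1$, and the right side of~\eqref{eq:b} exceeds $h_0/n$. In the second, $g_k>\sqrt{2h_0C/n}$ gives $\eta_k>\sqrt{2h_0/(Cn)}$, and the right side of~\eqref{eq:c} exceeds $h_0/n$.

\paragraph{The norm-dependent short step.}
For an $L$-Lipschitz gradient, many authors define the short step with $C_k:=L\|\dd_k\|^2$ in place of~$C$. The inequality $f(\x+\bm v)\le f(\x)+\ip{\nabla f(\x)}{\bm v}+\frac L2\|\bm v\|^2$ then gives~\eqref{eq:b} with $C_k$. Since $C_k\le LD^2$, the same proof yields~\eqref{eq:rate} with $C=LD^2$.

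\section{Related work}

\paragraph{FW methods with adaptive steps.}
The theorem and the inequalities \eqref{eq:a}--\eqref{eq:b} are in \citet{lacoste2016}. From there he minimizes the quadratic upper bound, sums the resulting piecewise expression, and replaces each gap by the smallest one. He then solves for $\tilde g_t$ in two cases, locates the values of $t$ at which each case applies, and bounds both answers by~\eqref{eq:rate}. This takes his Equations (9)--(15) and a closing four-line estimate. Here it is replaced by the bound $\eta_k\ge1/\sqrt n$, lines \eqref{eq:c}--\eqref{eq:d} and the last sentence of the proof. \citet{pedregosa2020} extend the rate to backtracking and to other FW variants.

The estimate \eqref{eq:a}--\eqref{eq:c} is also known. It is the affine invariant form of the sufficient decrease lemma of \citet[Lemma~13.8]{beck2017} and of the progress lemma of \citet[Lemma~1.5]{braun2022}, and we derive it as the latter do. Both books prove norm-dependent versions of the rate (Theorems~13.9 and~2.11, respectively). The usual way to use the lemma, followed by Beck, is to sum it into
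\[
h_0\ge n\min\Big\{\frac{\tilde g_t}{2},\frac{\tilde g_t^{\,2}}{2C}\Big\}
\]
and solve each branch for~$\tilde g_t$. Reaching~\eqref{eq:rate} then takes one more estimate per branch. We leave the product $\eta_k\cdot g_k/2$ unexpanded and bound its factors, so the branches never arise.

\paragraph{FW methods analyzed through a constant step.}
The shortest earlier arguments that we know of use one step size throughout the analysis. \citet[Theorem~4.7]{pokutta2023} obtains~\eqref{eq:rate}, with $C=LD^2$, by telescoping for the fixed step $1/\sqrt{T+1}$, and \citet{reddi2016} use fixed steps similarly in the stochastic setting. This is a different algorithm, and the guarantee is for a horizon $T$ chosen in advance. \citet[Theorem~2.7]{jiang2019} do treat the short step, for a more general class of problems. In our notation, they compare it with the trial step $\epsilon/C$ and telescope. They require $\epsilon<C$, which leaves out the iterations with $t+1\le2h_0/C$.

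Inserting Pokutta's step into the comparison of Jiang et al.\ would prove all of Theorem~\ref{thm:main}, and would also bound the average gap. That route needs the fact that $\eta_k$ maximizes $\gamma g_k-C\gamma^2/2$ over $[0,1]$, which contains the distinction between interior and boundary steps. It must then solve the summed inequality for the gap and bound the resulting constant by $\max\{2h_0,C\}$. Our proof does without these three steps, and uses nothing about $\eta_k$ beyond its definition~\eqref{eq:short}.

\paragraph{Gradient methods.}
Charging the decrease of each iteration against $h_0$ is the classical way to bound the complexity of gradient descent on non-convex functions \citep[Section~1.2.3]{nesterov2004}, and all the proofs above share it. What this note adds is only the observation that the two terms of $\max\{2h_0,C\}$ bound the two factors in~\eqref{eq:c}. We have not seen the theorem proved in this way, although we have not examined every published proof, and so elementary an observation may have been made before.

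\end{document}
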